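# Beyond Zero-Sum Networks: A Nash Equilibrium or Valuable Advice in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis and Papadimitriou showed that polymatrix games with zero-sum edges can be solved in polynomial time. We extend their result to a theorem about *all* polymatrix games. In polynomial time we find a distribution over outcomes in which each player either randomizes on her own and plays an exact best response, or follows a mediator and strictly gains by doing so, with swap regret at most an arbitrarily small fraction of her gain. In games that admit no players of the second kind, the output is an exact Nash equilibrium. These games strictly include the zero-sum polymatrix games and the polymatrix games satisfying the Minty condition. For generic payoffs we obtain an exact correlated equilibrium in which every piece of advice is a unique best response.

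## 1 Introduction

The minmax theorem makes two-person zero-sum games easy to solve, while general two-person games are PPAD-complete [10]. Daskalakis and Papadimitriou [12] carried the easy case over to networks: if every edge of a graph is a zero-sum game between its endpoints, a Nash equilibrium can be computed in polynomial time. In this paper we obtain their theorem as a special case of one that assumes nothing about the edges.

**The Value of Advice.** Imagine a mediator, in the sense of Aumann [5], who draws an outcome at random and privately advises each player on what to do. Call a player a *client* if following the advice is strictly better for her than every fixed action. Can the mediator attract any clients? In matching pennies he cannot, since each player secures the value of the game without him. The same is true in any network of zero-sum games. In a coordination game, by contrast, both players would pay to see the same coin.

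A third case is more instructive. Let two players play matching pennies while a spectator bets on the first player's move. The spectator would pay to learn that move. But the first player gains nothing from the mediator, and once she tosses her own coin he has nothing to sell. We therefore require that players who are not clients randomize independently. We call a game *advice-proof* if, under this rule, the mediator can have no clients. Are all such games as easy as the zero-sum ones?

Our main result (Theorem 2) is that *in every polymatrix game one can find, in polynomial time, either an exact Nash equilibrium or a mediator with clients.* So advice-proof polymatrix games can be solved exactly in polynomial time. The algorithm looks for a group of players, and strategies for them, that are in equilibrium whatever the others do. It fixes these strategies and continues with the remaining players. Such a group is certified by Markov chains on its members' actions that satisfy exponentially many linear inequalities. We never verify all of these inequalities, because a few of their consequences suffice, and in a network those can be checked edge by edge. When the search fails, the violated inequalities assemble into a mediator.

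Section 2 proves the main result and compares advice-proof games with the classes known before. Section 3 shows that in generic games the advice can be made strictly optimal (Theorem 4). Section 4 treats games that are not polymatrix (Theorem 5).

**Related work.** The theorem of [12] was extended in [9, 8] to polymatrix games in which only the total payoff is zero, a class studied earlier by Bregman and Fokin [7]. Several nearby classes are PPAD-hard, including networks of strictly competitive games [9] and two-team zero-sum networks [4, 6]. Rank-1 bimatrix games [1] are a tractable extension of the two-player case in another direction, and our class does not contain them.

The closest work is by Anagnostides, Farina, Sandholm and Zhang [3]. They compute $\epsilon$-equilibria in time polynomial in $\log(1/\epsilon)$ under the *Minty condition*, which zero-sum polymatrix games satisfy, and they treat harmonic games through a weighted form of it. Improving on [2], they also find either an $\epsilon$-Nash equilibrium or a strict coarse correlated equilibrium in any two-player game. With more players they control only the sum of the players' gains, and they note that a dummy player defeats the two-player statement. Theorem 2 gives a guarantee to each of any number of players, controls swap deviations as well as constant ones, and solves games in which even the weighted Minty condition fails. Theorem 5 strengthens their Minty result for general succinct finite games. Their methods also cover continuous problems and give explicit strictness margins, which ours do not.

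Our tools have the following sources. Markov chains entered the duality theory of correlated equilibria in [15, 18]. Shrinking a game to the stationary distributions of such chains is Myerson's *dual reduction* [17], studied further by Viossat [20, 21]. Running the ellipsoid method on the dual program is due to Papadimitriou and Roughgarden [19], and using pure profiles as cuts to Jiang and Leyton-Brown [16]. Oracles that either cut or stop with a useful answer appear in [11, 3]. The idea that players should not hold information they do not use underlies the separated equilibria of Denti and Ravid [13]. What we add is a way to carry out dual reduction in a network and to iterate it to any depth while keeping the numbers short, together with the equilibria that result.

**Definitions.** A *polymatrix game* $\mathcal G$ has players $V=[n]$ and action sets $[m_u]$, with $N=\sum_u m_u$. It is given by rational matrices $A^{u,v}$ and *bonus* vectors $q_u$. The payoff of $u$ at a pure profile $s$ is
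$$P_u(s)=q_u(s_u)+\sum_{v\ne u}A^{u,v}_{s_u,s_v}.$$
Payoffs extend multilinearly to mixed profiles $x$. We write $g_u(x_{-u})$ for the vector $(P_u(b,x_{-u}))_{b\in[m_u]}$. We call $\mathcal G$ *zero-sum* if $\sum_uP_u(s)$ is a sum of functions of one player's action each. This includes the games of [12, 9, 8], with arbitrary bonuses added. "Size" always means bit size.

For a distribution $\mu$ on pure profiles, let
$$r^\mu_u(a,b)=\sum_{s:\,s_u=a}\mu(s)\,\bigl[P_u(b,s_{-u})-P_u(s)\bigr].$$
The *value of the advice* to $u$ and her *swap regret* are
$$\mathrm{val}_u(\mu)=-\max_b\sum_a r^\mu_u(a,b),\qquad \mathrm{reg}_u(\mu)=\sum_a\max_b r^\mu_u(a,b).$$
Always $\mathrm{reg}_u\ge0$ and $\mathrm{val}_u\ge-\mathrm{reg}_u$. The distribution is a *correlated equilibrium* if all swap regrets vanish. Player $u$ is *independent* if $s_u$ is independent of $s_{-u}$ under $\mu$. In that case $\mathrm{val}_u=-\mathrm{reg}_u$, and both vanish exactly when she plays a best response.

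**Definition 1 (Advised Equilibrium).** *For $\eta\ge0$, a distribution $\mu$ is an* $\eta$-advised equilibrium *if every player $u$ is either*

1. *independent, with $\mathrm{reg}_u(\mu)=0$; or*
2. *a* client, *meaning that $\mathrm{val}_u(\mu)>0$ and $\mathrm{reg}_u(\mu)\le\eta\cdot\mathrm{val}_u(\mu)$.*

*A game is* advice-proof *if, for some $\eta>0$, none of its $\eta$-advised equilibria has a client.*

An advised equilibrium without clients is a product distribution, hence an exact Nash equilibrium. Our algorithms output the strategies of the independent players and an explicit distribution, of polynomial support, on the actions of the clients. They use the ellipsoid method in the following form.

**Proposition 1** ([14, Theorem 6.4.1]). *Let $K\subseteq\mathbb R^d$ be defined by rational linear inequalities, each of size at most $\varphi$. Given $d$, $\varphi$ and a separation oracle for $K$, a deterministic algorithm finds a point of $K$, or correctly declares $K$ empty, in oracle time polynomial in $d$ and $\varphi$.*

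## 2 Main Result

**Theorem 2.** *Given any polymatrix game $\mathcal G$ and a rational $\eta\in(0,1]$, an $\eta$-advised equilibrium can be computed in time polynomial in the sizes of $\mathcal G$ and $\eta$. Its set of clients does not depend on $\eta$. In particular, an exact Nash equilibrium of any advice-proof polymatrix game can be computed in polynomial time.*

**Proof of Theorem 2:** We first describe the ways in which a game may be shrunk.

**Definition 2 (Closed Restriction).** *A* restriction *$T$ gives each player $u$ a nonempty set $T_u$ of mixed strategies with pairwise disjoint supports. It defines a polymatrix game $\mathcal G[T]$ with action sets $T_u$. We call $T$* closed *if, for every $u$:*

- **(C1)** *$P_u(a,t_{-u})=P_u(t_u,t_{-u})$ for all $t_u\in T_u$, $a\in\operatorname{supp}t_u$ and $t_{-u}\in T_{-u}$;*
- **(C2)** *for every action $b$ there is a distribution $\lambda_b$ on $T_u$ such that $P_u(b,t_{-u})\le\sum_{t_u}\lambda_b(t_u)P_u(t_u,t_{-u})$ for all $t_{-u}\in T_{-u}$.*

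**Lemma 1.** *If $T$ is closed in $\mathcal G$ and $T'$ is closed in $\mathcal G[T]$, then $T'$, viewed as a restriction of $\mathcal G$, is closed in $\mathcal G$.*

**Proof of Lemma 1:** The supports remain disjoint. By multilinearity, (C1) and (C2) for $T$ also hold against every $t'_{-u}\in T'_{-u}$. If $a$ is played under $t'_u$, then $a\in\operatorname{supp}t_u$ for some $t_u$ played under $t'_u$. Hence $P_u(a,t'_{-u})=P_u(t_u,t'_{-u})=P_u(t')$, which is (C1). For (C2), bound the payoff of $b$ by that of a mixture of $T_u$, and the payoff of each member of $T_u$ by that of a mixture of $T'_u$. ∎

A *rate system* $\alpha$ consists of numbers $\alpha_u(a,b)\ge0$ for $u\in V$ and $a,b\in[m_u]$. Let $Q_u$ be the matrix with off-diagonal entries $\alpha_u(a,b)$ and zero row sums. Consider the digraph on $[m_u]$ formed by the positive rates. Each of its sink strongly connected components is the support of a unique distribution $t_u$ with $t_u^{\top}Q_u=0$. These distributions form a restriction $T(\alpha)$, computable by Gaussian elimination. Define
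$$D(\alpha,s)=\sum_u\sum_b\alpha_u(s_u,b)\,\bigl[P_u(b,s_{-u})-P_u(s)\bigr].$$
Its expectations under a distribution $\mu$ and under a mixed profile $x$ are
$$D(\alpha,\mu)=\sum_{u,a,b}\alpha_u(a,b)\,r^\mu_u(a,b),\qquad D(\alpha,x)=\sum_u x_u^{\top}Q_u\,g_u(x_{-u}).\tag{1}$$
Myerson [17] reduces a game to $T(\alpha)$ when $D(\alpha,s)\ge0$ for all $s$. We observe that the part of this hypothesis that is needed can be tested efficiently.

**Lemma 2.** *Given a rational rate system $\alpha$, one can in polynomial time either find a pure profile $s$ with $D(\alpha,s)<0$, or certify that $T(\alpha)$ is closed.*

**Proof of Lemma 2:** Let $T=T(\alpha)$. Since $t_v^\top Q_v=0$ for all $t_v\in T_v$, (1) gives, for every $u$, $a\in[m_u]$ and $t_{-u}\in T_{-u}$,
$$D\bigl(\alpha,(a,t_{-u})\bigr)=\bigl(Q_u\,g_u(t_{-u})\bigr)(a)=(Q_uq_u)(a)+\sum_{v\ne u}(Q_uA^{u,v}t_v)(a).\tag{2}$$
For each $u$ and $a$, minimize (2) over $T_{-u}$ by choosing each $t_v$ separately.

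If some minimum is negative, we have a mixed profile $x$ with $D(\alpha,x)<0$. As $D(\alpha,\cdot)$ is multilinear, we can replace the strategies in $x$ one at a time by pure actions without increasing it. This yields $s$.

Otherwise, fix $u$. We have $Q_ug\ge0$ for every vector $g=g_u(t_{-u})$ with $t_{-u}\in T_{-u}$. For large $c$, the matrix $\Pi=I+Q_u/c$ is stochastic with positive diagonal, so its powers converge to a matrix $\Pi^\infty$. Row $b$ of $\Pi^\infty$ is a mixture of the members of $T_u$, and it equals $t_u$ when $b\in\operatorname{supp}t_u$. From $g\le\Pi g$ we get $g\le\Pi^kg$ for all $k$, hence $g\le\Pi^\infty g$. This is (C2), because $\Pi^\infty$ does not depend on $t_{-u}$. It also gives $g(a)\le t_u^\top g$ for all $a\in\operatorname{supp}t_u$. Averaging these inequalities with weights $t_u(a)$ shows that they are all tight, which is (C1). ∎

**Lemma 3.** *Let $\mathcal P$ be a nonempty polyhedron of rate systems, given by explicit rational inequalities, possibly with auxiliary variables. In polynomial time one can find either*

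- *a rate system $\alpha\in\mathcal P$ such that $T(\alpha)$ is closed; or*
- *a list $L$ of pure profiles such that some distribution $\mu$ on $L$ has $D(\alpha,\mu)<0$ for all $\alpha\in\mathcal P$.*

**Proof of Lemma 3:** Apply Proposition 1 to
$$K=\{\alpha\in\mathcal P:\ D(\alpha,s)\ge0\text{ for all pure }s\},$$
keeping any auxiliary variables as coordinates. Each inequality has polynomial size. Answer a query outside $\mathcal P$ with a violated inequality of $\mathcal P$. On a query inside $\mathcal P$, run Lemma 2. If it certifies closedness, stop, whether or not the query lies in $K$. If it returns $s$, add $s$ to $L$ and answer with the inequality $D(\cdot,s)\ge0$.

If the algorithm returns a point of $K$, then Lemma 2 must certify closedness for that point.

Suppose instead that it declares $K$ empty. Let $K_L$ be defined like $K$, using only the profiles in $L$. All our answers were valid for $K_L$, so the same run is a correct run on $K_L$, and $K_L$ is empty. Thus the nonempty polyhedron
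$$\{(D(\alpha,s))_{s\in L}-p\ :\ \alpha\in\mathcal P,\ p\in\mathbb R^L_{\ge0}\}$$
misses the origin, and some linear functional $\mu$ is negative on all of it. Clearly $\mu\neq0$, and $\mu\ge0$ because $p$ is unbounded. Normalize $\mu$ and take $p=0$. ∎

In this section we need closed restrictions of only one kind. Call a partial mixed profile $x_R=(x_u)_{u\in R}$ *settled* if, for each $u\in R$, the strategy $x_u$ is a best response whenever the rest of $R$ follows $x_R$, no matter what the players outside $R$ do. Equivalently, the restriction that confines each $u\in R$ to $x_u$, and leaves everyone else all her pure actions, is closed.

**Lemma 4.** *Given a nonempty $W\subseteq V$, one can find in polynomial time either a settled profile $x_W$, or a distribution $\mu$ with $\mathrm{reg}_u(\mu)=0$ for all $u\in W$ and $\mathrm{val}_w(\mu)>0$ for some $w\in W$.*

**Proof of Lemma 4:** Let $\mathcal P_W$ consist of the rate systems with $\alpha_u=0$ for $u\notin W$ and
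$$\alpha_u(a,b)\ge y_u(b)\qquad\text{for all }u\in W\text{ and }a,b\in[m_u],$$
where each $y_u$ is an auxiliary probability vector. For $u\in W$, an action $b$ with $y_u(b)>0$ is reachable from every action. So there is only one sink component, and $T(\alpha)_u$ is a single strategy. For $u\notin W$, the set $T(\alpha)_u$ consists of all pure actions. The first outcome of Lemma 3 therefore gives a settled $x_W$.

In the second outcome, some $\mu$ on $L$ has $D(\alpha,\mu)<0$ throughout $\mathcal P_W$. For $u\in W$ each rate $\alpha_u(a,b)$ can be increased without bound, so (1) forces $r_u^\mu(a,b)\le0$. That is, $\mathrm{reg}_u(\mu)=0$. Next let $y_u$ be the point mass on an action $b$ maximizing $\sum_a r^\mu_u(a,b)$, and let every row of $\alpha_u$ equal $y_u$. Then $D(\alpha,\mu)=-\sum_{u\in W}\mathrm{val}_u(\mu)$, so the sum of the values is positive.

To find such a $\mu$, maximize $\sum_{u\in W}z_u$ over distributions $\mu$ on $L$, subject to $r^\mu_u(a,b)\le0$ and $z_u\le-\sum_{a'}r^\mu_u(a',b)$ for all $u\in W$ and all $a,b$. This is a linear program of polynomial size. ∎

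Each use of Lemma 4 may increase the size of the numbers polynomially, which we cannot afford $n$ times in succession. The next lemma removes this growth.

**Lemma 5.** *Given a rational settled profile $x_R$, one can compute in polynomial time a settled profile $x'_R$ whose size is bounded by a fixed polynomial in the size of $\mathcal G$ alone.*

**Proof of Lemma 5:** We ask for distributions $x'_u$ with $\operatorname{supp}x'_u\subseteq\operatorname{supp}x_u$ such that, for all $u\in R$, $a\in\operatorname{supp}x_u$ and $b\in[m_u]$,
$$q_u(a)-q_u(b)+\sum_{v\in R\setminus\{u\}}\sum_c\bigl(A^{u,v}_{a,c}-A^{u,v}_{b,c}\bigr)x'_v(c)+\sum_{v\notin R}\min_c\bigl(A^{u,v}_{a,c}-A^{u,v}_{b,c}\bigr)\ \ge\ 0.$$
This linear system is satisfied by $x_R$, and all its solutions are settled. It depends on $x_R$ only through the supports, so its size is polynomial in that of $\mathcal G$. Solve it by linear programming. ∎

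The algorithm maintains a settled profile $x_R$, starting with $R=\emptyset$, and works in phases. If $R=V$, it outputs $x_R$, which is a Nash equilibrium. Otherwise let $\mathcal H$ be the game in which the players of $R$ are confined to $x_R$. Set $W=V\setminus R$ and apply Lemma 4 to $\mathcal H$ and $W$ repeatedly, as follows.

- If the $i$-th call of the phase returns a distribution $\mu_i$ and a player $w_i$, record them and remove $w_i$ from $W$.
- If a call returns a settled $x_W$, then $(x_R,x_W)$ is settled in $\mathcal G$ by Lemma 1. Shorten it by Lemma 5, replace $R$ by $R\cup W$, discard the records, and begin a new phase.

There are at most $n$ phases of at most $n$ calls each. By Lemma 5, one polynomial bounds the sizes of all the games $\mathcal H$, so the total time is polynomial.

It remains to treat a phase in which $W$ becomes empty. We then have an ordering $w_1,\dots,w_k$ of $V\setminus R$ and distributions $\mu_1,\dots,\mu_k$ such that, in $\mathcal H$,
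$$\mathrm{val}_{w_i}(\mu_i)>0,\qquad\text{and}\qquad \mathrm{reg}_{w_i}(\mu_j)=0\le \mathrm{val}_{w_i}(\mu_j)\quad\text{for all }j\le i.$$
Let $B\ge1$ bound the difference between any two payoffs of a player. Then $B$ also bounds all values and regrets in absolute value. Put
$$\delta=\min_i\mathrm{val}_{w_i}(\mu_i),\qquad\theta=\frac{\eta\delta}{4B}\le\frac14,\qquad Z=\sum_{j=1}^k\theta^j,\qquad\nu=\frac1Z\sum_{j=1}^k\theta^j\mu_j.$$
Observe that $B\sum_{j>i}\theta^j\le2B\theta^{i+1}=\eta\delta\theta^i/2$. Since regret is convex and value is concave in the distribution,
$$Z\cdot\mathrm{reg}_{w_i}(\nu)\le\frac{\eta\delta\theta^i}2,\qquad Z\cdot\mathrm{val}_{w_i}(\nu)\ge\delta\theta^i-\frac{\eta\delta\theta^i}2\ge\frac{\delta\theta^i}2.$$
Output the distribution in which the players of $R$ follow $x_R$ independently and the others follow $\nu$. Every $w_i$ is a client. Every player of $R$ plays a best response, because $x_R$ is settled.

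The number $\eta$ was used only to form $\nu$. So if the output has clients for one $\eta$, it has the same clients for every rational $\eta\in(0,1]$, and the game is not advice-proof. On an advice-proof game, the run with $\eta=1$ therefore returns a Nash equilibrium. ∎

Which games are advice-proof? A game satisfies the *weighted Minty condition* if there are weights $\rho_u>0$ and a mixed profile $x^*$ such that
$$\sum_u\rho_u\bigl[P_u(x^*_u,s_{-u})-P_u(s)\bigr]\ge0\qquad\text{for all }s.\tag{3}$$
The Minty condition of [3] is the case of equal weights.

**Proposition 3.** *For polymatrix games, each of the following properties implies the next.*

1. *The game is zero-sum.*
2. *It satisfies the weighted Minty condition.*
3. *In every correlated equilibrium, $\mathrm{val}_u=0$ for all $u$.*
4. *It is advice-proof.*

**Proof.** The first implication is known, and we include its short proof. In a zero-sum game, $\sum_uP_u$ is affine on mixed profiles. Expanding it at the midpoint of $s$ and $x^*$ gives
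$$\sum_u\bigl[P_u(x^*_u,s_{-u})-P_u(s)\bigr]=\sum_u\bigl[P_u(x^*)-P_u(s_u,x^*_{-u})\bigr].\tag{4}$$
The right side is nonnegative when $x^*$ is a Nash equilibrium.

For the second, taking expectations in (3) gives $\sum_u\rho_u\mathrm{val}_u(\mu)\le0$. In a correlated equilibrium every term is nonnegative, so every term is zero.

For the third, some $\alpha\in\mathcal P_V$ must have $D(\alpha,s)\ge0$ for all $s$. Otherwise the arguments of Lemmas 3 and 4, with $L$ the set of all profiles, would give a correlated equilibrium with a positive value. Let $C$ be the largest row sum in $\alpha$. Splitting $\alpha_u(a,b)$ into $y_u(b)$ and a nonnegative remainder, we get for every $\mu$
$$0\le D(\alpha,\mu)\le\sum_u\bigl[C\cdot\mathrm{reg}_u(\mu)-\mathrm{val}_u(\mu)\bigr].$$
In an $\eta$-advised equilibrium with $C\eta<1$, independent players contribute zero to this sum and clients contribute negative terms. Hence there are no clients. ∎

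Property 3 also holds in games with a unique correlated equilibrium. More generally, it holds in Viossat's *pre-tight* games [20], where every correlated equilibrium has $r_u^\mu(a,b)=0$ whenever $b$ is played in some correlated equilibrium. The following games show that the last implication is strict.

*Example 1 (Hidden Layers).* Partition the players into layers $V_1,\dots,V_d$. Let the edges inside each layer be zero-sum, and let payoffs depend arbitrarily on earlier layers and not at all on later ones. Suppose this game has a unique Nash equilibrium $x^*$. Call the actions outside its support *idle*, and suppose that none of them is a best response to $x^*$. Now lower, by arbitrary amounts, any entries $A^{u,v}_{a,c}$ in which $a$ is idle, for any pairs $u,v$. In the new game, with payoffs $P'$, everyone may depend on everyone, and no edge need be zero-sum.

The new game is advice-proof. Let $\mu$ be an advised equilibrium of it, and assume inductively that the layers before $V_k$ independently play $x^*$. With those layers fixed, the original payoffs define a zero-sum game $\mathcal F$ on $V_k$. Every equilibrium of $\mathcal F$ extends to one of the original game, so $x^*$ gives the only equilibrium of $\mathcal F$. Summing over $u\in V_k$ and using (4) for $\mathcal F$,
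$$0\ge-\sum_u\mathrm{val}_u(\mu)\ge\sum_u\mathbb E_\mu\bigl[P'_u(x^*_u,s_{-u})-P'_u(s)\bigr]\ge\sum_u\mathbb E_\mu\bigl[P_u(x^*)-P_u(s_u,x^*_{-u})\bigr]\ge0.$$
So all four inequalities are tight. By the first, $V_k$ contains no client, and its members independently play some profile $x$. By the second, the non-idle actions of each member are tied against $x$. By the last, $x$ uses no idle action. Hence $(1-\gamma)x^*+\gamma x$ is an equilibrium of $\mathcal F$ for small $\gamma>0$. Therefore $x=x^*$ on $V_k$, which completes the induction.

For a concrete instance, let players 1 and 2 play the zero-sum game in which player 1's rows $H,T,O$ pay $(1,-1)$, $(-1,1)$, $(2,-3)$ against the columns $H,T$. Player 3 earns $2$ if $s_3=s_1=H$, earns $1$ if $s_3=s_1=T$, and earns $0$ otherwise. In the unique equilibrium, players 1 and 2 mix $H$ and $T$ evenly and player 3 plays $H$. Now charge player 1 an extra $1/2$ when $s_1=O$ and $s_3=H$.

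The resulting game is advice-proof, has a strongly connected dependence graph, and has no dominated action. Let $s_1,s_2$ be independent fair coins on $\{H,T\}$ and let $s_3=s_1$. This is a correlated equilibrium with $\mathrm{val}_3=1/2$, so the weighted Minty condition fails. Its marginals are not a Nash equilibrium, so the method of taking marginals, which solves zero-sum networks [8], fails as well.

## 3 Strict Advice

The clients of Theorem 2 may have a small positive swap regret. We now show that, outside degenerate games, their regret can be removed and their incentives made strict. For a mixed profile $x$, let
$$\mathrm{ties}(x)=\sum_u\bigl(m_u-\#\{\text{distinct entries of }g_u(x_{-u})\}\bigr),\qquad\dim(x)=\sum_u\bigl(|\operatorname{supp}x_u|-1\bigr).$$

**Definition 3 (Generic Game).** *A polymatrix game is* generic *if $\mathrm{ties}(x)\le\dim(x)$ for every mixed profile $x$.*

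**Theorem 4.** *In a generic polymatrix game one can compute, in polynomial time, an exact correlated equilibrium in which every player either is independent, or has at least two recommended actions, each of which is her unique best response when it is recommended. In particular, this is a $0$-advised equilibrium.*

*For any matrices $A^{u,v}$, almost all bonuses give a generic game. Any polymatrix game can be made generic by changing each bonus by at most $\epsilon$, in time polynomial in the sizes of the game and of $\epsilon$.*

**Proof.** We carry Myerson's reduction to its end, allowing any nontrivial rate system. Lemma 5 no longer applies, but genericity keeps the numbers short in its place.

**Lemma 6.** *Let $T$ be a closed restriction of a generic game $\mathcal G$.*

1. *If $|T_u|\ge2$, then all members of $T_u$ are pure.*
2. *If $t\in\prod_vT_v$ and $b\notin\operatorname{supp}t_u$, then $P_u(b,t_{-u})\ne P_u(t)$.*
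3. *The size of $T$ is bounded by a fixed polynomial in the size of $\mathcal G$.*

**Proof of Lemma 6:** Let $k=\sum_u\sum_{t_u\in T_u}(|\operatorname{supp}t_u|-1)$, and fix any $t\in\prod_vT_v$. By (C1), the vector $g_u(t_{-u})$ is constant on the support of *each* member of $T_u$. These supports are disjoint, so
$$k\le\mathrm{ties}(t)\le\dim(t)\le k.$$
Since $\dim(t)=k$, every member of $T_u$ other than $t_u$ is pure. As $t$ was arbitrary, this proves the first claim. Since $\mathrm{ties}(t)=k$, there are no ties beyond those given by (C1), which proves the second.

For the third, consider the following linear equations in real vectors $z_u$: each $z_u$ vanishes outside $\operatorname{supp}t_u$ and sums to $1$, and $q_u+\sum_{v\ne u}A^{u,v}z_v$ is constant on $\operatorname{supp}t_u$. The profile $t$ is a solution. If there were another, we could move from $t$ along a line of solutions until a positive coordinate first vanished. This would give a mixed profile $z$ with $\mathrm{ties}(z)\ge\dim(t)>\dim(z)$, contradicting genericity. So $t$ is the only solution, and Cramer's rule bounds its size. All other members of the sets $T_u$ are pure. ∎

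Start with the closed restriction $T$ consisting of all pure actions. If every $T_u$ is a singleton, (C2) says that we have a Nash equilibrium, and we stop. Otherwise apply Lemma 3 to $\mathcal G[T]$, taking for $\mathcal P$ the rate systems with zero diagonals whose entries sum to $1$ in total.

In the first outcome, some off-diagonal rate is positive, so some player has fewer sink components than actions. Replace $T$ by $T(\alpha)$. The new restriction is closed in $\mathcal G$ by Lemma 1, and it has fewer strategies. This can happen at most $N$ times, and by Lemma 6 one polynomial bounds the sizes of all the games $\mathcal G[T]$.

In the second outcome, evaluating (1) at the vertices of $\mathcal P$ shows that some $\mu$ on $L$ has
$$r^\mu_u(t_u,t'_u)<0\qquad\text{for all }u\text{ and all distinct }t_u,t'_u\in T_u.\tag{5}$$
Find such a $\mu$ by linear programming, and regard it as a distribution in $\mathcal G$. A player with $|T_u|=1$ is independent and, by (C2), plays a best response.

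If $|T_u|\ge2$, then $T_u$ consists of pure actions, each of positive probability by (5). Let $a\in T_u$ and let $b\ne a$ be any action. By (C2),
$$r_u^\mu(a,b)\le\sum_{a'\in T_u}\lambda_b(a')\,r^\mu_u(a,a').$$
By (5), the right side is negative unless $\lambda_b$ is the point mass on $a$. In that case $P_u(b,t_{-u})\le P_u(a,t_{-u})$ for every $t_{-u}\in T_{-u}$, and the inequality is strict by Lemma 6. Either way $r^\mu_u(a,b)<0$. Finally, every fixed action differs from some recommended one, so $\mathrm{val}_u(\mu)>0$.

We turn to the statements about bonuses. Scale the game up so that its entries are integers of absolute value at most $U$, with $U\ge1$. Number all actions of all players $1,\dots,N$, and add $\beta_j$ to the bonus of action $j$. Suppose that in the new game $\mathrm{ties}(x)>d=\dim(x)$ for some $x$. Choose $d+1$ tied pairs $(a,b)$ that form a forest on the set of actions. Eliminating one positive coordinate of each $x_u$ leaves a vector $z$ of $d$ variables, and the chosen ties read
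$$Jz+h+(\beta_a-\beta_b)_{(a,b)}=0.$$
Here $J$ is a $(d+1)\times d$ integer matrix and $h$ is an integer vector, with entries bounded in absolute value by $4U$ and $2nU$ respectively. By Cramer's rule there is a nonzero integer vector $c$ with $c^\top J=0$ and entries bounded in absolute value by $(4UN)^N$. Hence
$$c^\top h+\sum_{(a,b)}c_{ab}(\beta_a-\beta_b)=0.\tag{6}$$
The pairs with $c_{ab}\ne0$ form a nonempty forest, which has a leaf. So some $\beta_j$ has a nonzero coefficient in (6), and the non-generic choices of $\beta$ lie in finitely many hyperplanes.

All coefficients in (6) are integers of absolute value at most $\Lambda=2N^2U(4UN)^N$. Take $\beta_j=\gamma^j$ with $\gamma=\min\{\epsilon,1/(2\Lambda)\}$. The lowest-order nonzero term of (6) then outweighs all the others together. So (6) cannot hold, and the perturbed game is generic. ∎

## 4 Beyond Polymatrix Games

The polymatrix form entered the proof of Theorem 2 in only two essential places: the minimization of (2), and Lemma 5. This lets us extend parts of the result to other games.

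Call a family of games *succinct* if $N$ is polynomial in the input size and expected payoffs at rational mixed profiles can be computed exactly in polynomial time, as in [19]. A *graphical game* gives each player's payoff as a table over her own and her neighbors' actions. Definition 1 applies to both without change.

**Theorem 5.**

1. *In any succinct game one can find, in polynomial time, either an exact Nash equilibrium or an exact correlated equilibrium with $\mathrm{val}_u>0$ for some $u$. In particular, exact Nash equilibria can be computed in polynomial time in succinct games that satisfy the weighted Minty condition, with unknown weights, and in pre-tight succinct games.*
2. *In any graphical game, given rational $\eta,\epsilon\in(0,1]$, one can find a distribution that satisfies Definition 1, except that independent players have $\mathrm{reg}_u\le\epsilon$. The time is polynomial in the sizes of the game, $\eta$ and $\epsilon$.*

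**Proof.** For the first part, use Lemma 4 with $W=V$. For $\alpha\in\mathcal P_V$ the restriction $T(\alpha)$ is a single profile, so there is nothing to minimize in Lemma 2, and only expected payoffs are needed. A settled profile on $V$ is a Nash equilibrium. The other outcome is excluded by property 3 of Proposition 3, whose derivation from (3), or from pre-tightness, did not use the polymatrix form.

For the second part, minimize $(Q_ug_u(t_{-u}))(a)$ by enumerating the choices $t_v\in T_v$ of the neighbors of $u$. There are no more of these than entries in $u$'s table. In place of Lemma 5, round each newly fixed strategy, without enlarging its support, to a distribution whose probabilities are multiples of $1/M$, where $M=\lceil BN/\epsilon\rceil$. This keeps the size of every game $\mathcal H$ polynomial.

The rounding can be done so that each probability moves by at most $1/M$. The product distribution then moves by at most $N/M$ in $\ell_1$, so the payoff difference between any two actions moves by at most $\epsilon$. Hence each newly fixed player has regret at most $\epsilon$, whatever the unfixed players do. For the same reason, later rounding does not affect her guarantee. The construction of $\nu$ is unchanged. ∎

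Harmonic games satisfy the weighted Minty condition [3], so the first part turns the approximate equilibria computed for them in [3] into exact ones.

## 5 Discussion

Networks of zero-sum games are easy to solve, and our results show that the absence of clients is already enough to make a network easy. Some features of Theorem 2 cannot be removed. Requiring that either all players or none be clients makes the problem PPAD-hard, since one can add a player with a single action to any bimatrix game [3, 10]. Nor can the value of the advice be bounded below by a prescribed amount, since scaling down the payoffs would then force a Nash equilibrium. The values we obtain are positive but may be exponentially small. Also, the algorithm does not decide whether a game is advice-proof, as it may return a Nash equilibrium of a game that is not.

Three questions remain. Can one take $\eta=0$ in Theorem 2 without genericity? The obstacle is that, in a degenerate game, a closed restriction may leave a player several mixed strategies, and we do not know how to keep their descriptions short. Does the second part of Theorem 5 hold for all succinct games, where the test of Lemma 2 is no longer local? And in zero-sum networks, the time averages of no-regret learning approach Nash equilibrium [12]. Is there a natural distributed process that approaches an advised equilibrium in every network?
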